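# The Cost of Sequential Importance Sampling for Random Graphs with Scale-Free Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blitzstein–Diaconis algorithm builds a graph with given degrees edge by edge and corrects its bias with importance weights. We determine how many runs it needs when the $i$th largest degree is asymptotically proportional to $(n/i)^{1/(\tau-1)}$, with $2<\tau<3$. Let $P$ be the probability that the pairing model is simple; here $\log(1/P)$ has order $n^{3-\tau}\log n$. The estimated number of graphs changes from far too small to accurate at $P^{-\rho+o(1)}$ runs, for an explicit $\rho(\tau)\in(0,1)$. We then optimize over all selection rules whose weights stay fixed while a vertex is being filled. When vertices of smallest degree are filled first, the best exponent is an explicit $\rho_*(\tau)$ with $0<\rho_*<\rho$. No adaptive order of the vertices brings the exponent of such a rule down to zero. An explicit rule whose weights change from edge to edge does have exponent zero.

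## 1. Introduction

Networks with power-law degrees are a leading reason for wanting random graphs with a given degree sequence. The sequential algorithm of [Blitzstein and Diaconis 11] produces such graphs without restarts. It takes a vertex of smallest residual degree and joins it to admissible vertices, chosen in proportion to their residual degrees. Importance weights then account for the bias.

That paper leaves open how variable the weights are, and asks for the best choice of selection probabilities (remark 4 of its Section 4). We answer the first question, on a logarithmic scale, for power laws with exponent between 2 and 3. For the same degrees we answer the second among *frozen* rules. These give each vertex an arbitrary weight, which may depend on the whole past, and revise the weights only on moving to a new vertex. Every rule that weights a candidate by a function of its residual degree is frozen.

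For example, take $d_i=\lceil (n/i)^{2/3}\rceil$, adding 1 to $d_1$ if the sum is odd. This is a power law with exponent $\tau=5/2$. Rejection sampling from the pairing model takes $1/P=\exp(\Theta(\sqrt n\log n))$ trials on average. To estimate the number of graphs, the sequential algorithm needs $P^{-\rho+o(1)}$ runs, where
$$\rho=\tfrac14+\tfrac34\log 2\approx0.770 .$$
So avoiding restarts saves less than a quarter of the exponent. With the same order of vertices, the best frozen rule lowers the exponent to about $0.017$. Table 1 gives other values.

| $\tau$ | pairing model | degree-proportional rule, $\rho$ | best frozen rule, $\rho_*$ |
|---|---|---|---|
| 2.25 | 1 | 0.945 | 0.012 |
| 2.50 | 1 | 0.770 | 0.017 |
| 2.75 | 1 | 0.459 | 0.013 |

**Table 1.** Exponents $x$ such that $P^{-x+o(1)}$ runs are needed. The last two columns use minimum-degree pivots.

The obstruction comes from the order in which edges are listed. The importance weights treat all orders of a vertex's neighbors alike. Suppose that a hub is a neighbor with probability $p$, and that its position in the list is uniform on $[0,1]$. If it has not appeared by time $t$, it appears at rate $p/(1-pt)$. Two hubs with different $p$ therefore have rates whose ratio changes with $t$, while frozen weights keep the ratio constant. This mismatch occurs at order $n^{3-\tau}\log n$ pairs of vertices.

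Section 2 describes the degree sequences, and Section 3 reviews earlier work. The algorithms and theorems are stated in Section 4. Sections 5 and 6 collect facts about weights and about uniform random graphs, and Section 7 follows a typical run. The exponents are computed in Section 8. Section 9 proves the lower bounds for frozen rules.

## 2. Scale-Free Sequences

Fix $\tau\in(2,3)$, and put $\alpha=\tau-1$ and $\gamma=1/\alpha\in(1/2,1)$. Limits are taken as $n\to\infty$, and *whp* means with probability tending to 1. We write $[k]$ for the set of positive integers at most $k$.

**Definition 2.1.** Graphical sequences $d_1\ge\dots\ge d_n\ge1$, indexed by $n$, are *scale-free* with exponent $\tau$ if there are constants $b,C>0$ such that $d_i\le C(n/i)^\gamma$ for all $i$, and
$$d_i=(1+o(1))\,b\,(n/i)^\gamma\quad\text{uniformly for }\log n\le i\le n/\log n .$$

We assume this throughout. Let $\mathrm{Vol}(k)=\sum_{i\le k}d_i$ and $M=\mathrm{Vol}(n)$. Then $M\asymp n$, and $\mathrm{Vol}(k)=O(n^\gamma k^{1-\gamma})$ is $o(M)$ whenever $k=o(n)$.

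**Notation 2.2.** Define $Q$ by $Q^\gamma=b^2n^{2\gamma}/M$, and put
$$L=\tfrac12Q\log Q,\qquad \lambda_{uv}=\frac{d_ud_v}{M},\qquad p(\lambda)=\frac{\lambda}{1+\lambda},\qquad p_{uv}=p(\lambda_{uv}).$$

Thus $Q\asymp n^{3-\tau}$. We always have $\lambda_{uv}=O((Q/uv)^\gamma)$, and $\lambda_{uv}\sim(Q/uv)^\gamma$ when $\log n\le u,v\le n/\log n$.

For $0<\varepsilon<1/4$, let $I$ be the set of vertices $i$ with $Q^{1/2+\varepsilon}\le i\le Q^{1-\varepsilon}$. For $i\in I$, let $B_i$ be the set of vertices $j$ with $\varepsilon Q/i\le j\le Q/(\varepsilon i)$. The pairs $ij$ with $i\in I$ and $j\in B_i$ are the *core pairs*. Put
$$m(f)=\int_0^\infty f(\lambda)\,\alpha\lambda^{-\alpha-1}d\lambda,\qquad m_\varepsilon(f)=(1-4\varepsilon)\int_{\varepsilon^\gamma}^{\varepsilon^{-\gamma}}f(\lambda)\,\alpha\lambda^{-\alpha-1}d\lambda .$$
For $F(\lambda)=\lambda-\log(1+\lambda)$, integration by parts gives
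$$A:=m(F)=\int_0^\infty\frac{\lambda^{1-\alpha}}{1+\lambda}\,d\lambda=\frac{\pi}{\sin\pi(\tau-2)} .$$

**Lemma 2.3.** *(a) For continuous $f$ and fixed $\varepsilon$, $\sum_{\rm core}f(\lambda_{ij})=(m_\varepsilon(f)+o(1))L$.*

*(b) If $\delta\to0$, then $\sum_{u<v}F((1+\delta)\lambda_{uv})\le(A+o(1))L$.*

*Proof.* For (a), the sum over $j\in B_i$ is a Riemann sum, equal to $(Q/i)\big(\int_\varepsilon^{1/\varepsilon}f(x^{-\gamma})\,dx+o(1)\big)$. Also $\sum_{i\in I}Q/i\sim(1-4\varepsilon)L$.

For (b), use $F(\lambda)\le\lambda^2$ and $2\gamma>1$ to see that the pairs with $v>Q$ or $u>\sqrt Q$ contribute $O(Q)$. For the other pairs, monotonicity of $F$ gives
$$\sum_{v\ge1}F\big(\kappa(Q/uv)^\gamma\big)\le\int_0^\infty F\big(\kappa(Q/ux)^\gamma\big)dx=\kappa^\alpha AQ/u .$$
Take $\kappa=O(1)$ for $u<\log n$ and $\kappa=1+o(1)$ for $\log n\le u\le\sqrt Q$, and sum over $u$. □

## 3. Previous Work

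### 3.1. Sequential importance sampling

Polynomial bounds for related samplers appear in [Blanchet 09] and [Bayati et al. 10]. Their degree restrictions exclude Definition 2.1, under which the largest degree is much larger than $\sqrt M$. The variant in [Del Genio et al. 10] chooses uniformly among admissible vertices. Refined proposals for tables are developed in [Harrison and Miller 13], and learned ones in [Chen et al. 26].

The closest lower bound is in [Bezáková et al. 12]. It shows that a particular sampler for zero–one tables needs exponentially many runs when all margins but two equal 1. Those authors note that an adaptive order repairs their example, and they give experimental evidence against that repair on other inputs. Section 8.3 of [Blitzstein and Diaconis 11] discusses a similar example for graphs, $(1,\dots,1,k)$. Our bounds are stretched exponential rather than exponential. However, they concern ordinary power laws and come with matching upper bounds, and one of them covers every frozen rule and every adaptive order at once.

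The principle that typical log-weights under the target distribution determine the sample size is from [Chatterjee and Diaconis 18]. The comparisons in Section 9 adapt the idea of partial likelihood [Cox 75].

### 3.2. Switchings

An asymptotic formula for $P$ is given in [Gao and Wormald 16] for power laws with $\tau>1+\sqrt3$. We need only $\log P$ to first order, and obtain it along the way. For $\tau>2.882$, uniform generation is possible in linear expected time [Arman et al. 21]. Thus our lower bounds describe the sequential method, and not the difficulty of the sampling problem.

Our switchings are of the kind introduced in [McKay 85]. Lemma 6.1 is a variant of the conditional edge estimates of [Gao and Ohapkin 23], and Corollary 6.2 is a sandwich in the style of [Kim and Vu 04]. We prove the versions that we use.

## 4. The Sequential Algorithms

Write $r_v$ for the residual degree of $v$. All the algorithms considered here have the following form.

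> **Algorithm 1.** Input: a graphical sequence $d$.
>
> 1. Start with no edges and $r=d$.
> 2. If $r=0$, stop. Otherwise choose a *pivot* $i$ with $r_i>0$.
> 3. Call $j$ a *candidate* if $ij$ has not been placed and some realization of $d$ contains $ij$ and all placed edges.
> 4. Draw a candidate $j$, giving each one positive probability. Place $ij$, and decrease $r_i$ and $r_j$ by 1.
> 5. Go to step 3 if $r_i>0$, and to step 2 otherwise.
>
> Output: the ordered list $Y$ of edges.

The pivot and the probabilities may be arbitrary functions of $d$ and of the list so far. The steps with one pivot form a *stage*, and $a_i$ denotes the residual degree of the pivot $i$ when its stage begins.

**Definition 4.1.** A selection rule is *frozen* if at the start of each stage it assigns positive weights $\omega_v$ to the vertices, and throughout that stage it draws candidates with probability proportional to $\omega_v$.

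The Blitzstein–Diaconis algorithm uses *minimum-degree pivots*: it takes the least $i$ for which $r_i$ is a minimal positive entry. For these pivots, step 3 is equivalent to testing whether the reduced degree sequence is graphical [Blitzstein and Diaconis 11, Corollary 6.6]. Its selection rule is frozen, with $\omega_v=r_v$ for the vertices that can be candidates.

Let $\mathcal G$ be the set of realizations of $d$. Let $\sigma(Y)$ be the probability of the output $Y$, and let $c(Y)=\prod a_i!$, with the product taken over the pivots. From $N$ independent runs one forms the unbiased estimate
$$\hat\mu_N=\frac1N\sum_{k=1}^N\frac1{c(Y_k)\sigma(Y_k)}$$
of $|\mathcal G|$. An algorithm *succeeds* with $N=N(n)$ runs if $\hat\mu_N/|\mathcal G|\to1$ in probability. It *fails* if this ratio tends to 0 in probability.

Let $P$ be the probability that a uniform pairing of the $M$ stubs gives a simple graph. An algorithm *has exponent $x$* if, for every $\eta>0$, it succeeds whenever $N\ge P^{-x-\eta}$ and fails whenever $N\le P^{-x+\eta}$. Define
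$$H_\tau(x)=\int_0^x\frac{1-s^{\tau-2}}{1-s}\,ds,$$
$$\rho=1-\tfrac12(\tau-1)(\tau-2)H_\tau(1),\qquad \rho_*=(\tau-1)H_\tau(\tfrac12)-(\tau-2).$$
We will see that $0<\rho_*<\rho<1$.

**Theorem 4.2.** *For scale-free degrees with $2<\tau<3$, we have $\log(1/P)\sim AL$, and the Blitzstein–Diaconis algorithm has exponent $\rho$.*

**Theorem 4.3.** *Consider scale-free degrees with $2<\tau<3$ and minimum-degree pivots.*

*(a) For every $\eta>0$, every frozen rule fails when $N\le P^{-\rho_*+\eta}$.*

*(b) Some frozen rule has exponent $\rho_*$.*

*(c) Some rule that is not frozen has exponent $0$.*

The rules in (b) and (c) are given in Section 8. They multiply the residual degree by an explicit factor.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for scale-free degrees with $2<\tau<3$, Algorithm 1 with any choice of pivots and any frozen rule fails when $N\le e^{cL}$.*

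These theorems concern the usual weights. For the original algorithm, no other weighting can give a subexponential cost on the scale $L$, because typical graphs are not produced at all.

**Proposition 4.5.** *For scale-free degrees with $2<\tau<3$, there are $c=c(\tau)>0$ and sets $\mathcal A\subseteq\mathcal G$ with $|\mathcal A|/|\mathcal G|\to1$ such that, for large $n$, the Blitzstein–Diaconis algorithm outputs a graph in $\mathcal A$ with probability at most $e^{-cL}$.*

## 5. Importance Weights and the Pairing Model

Draw $G$ uniformly from $\mathcal G$, and give each pair of vertices an independent uniform label $\xi_{uv}\in[0,1]$. Follow the pivot rule, letting each pivot take its unplaced edges of $G$ in increasing order of label. Different stages use different labels, so the resulting list has distribution
$$\nu(Y)=\frac1{|\mathcal G|\,c(Y)}.$$
Put $W=\nu/\sigma$. Then $\hat\mu_N/|\mathcal G|$ is the average of $W(Y_1),\dots,W(Y_N)$. **From now on, "whp" refers to $\nu$ unless we say otherwise.**

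**Lemma 5.1.** *Fix $x$ and $\eta>0$.*

*(a) For any distribution $\sigma'$ on the outputs, whp $\log W\ge\log(\sigma'/\sigma)-\sqrt L$.*

*(b) If whp $\log W\ge xL$, the algorithm fails when $N\le e^{(x-\eta)L}$.*

*(c) If whp $\log W\le xL$, the algorithm succeeds when $N\ge e^{(x+\eta)L}$.*

*Proof.* Part (a) is Markov's inequality for $\sigma'/\nu$, which has $\nu$-mean 1.

For (b), we have $\sigma(W\ge e^{xL})\le e^{-xL}$. So with probability $1-o(1)$, none of the $N$ weights is this large. The smaller weights contribute $\nu(W<e^{xL})=o(1)$ to the mean of the average.

For (c), the weights above $e^{xL}$ contribute $o(1)$ to the mean. The average of the truncated weights has mean $1-o(1)$ and variance at most $e^{xL}/N$. □

At a given step, let $\tilde M$ be the sum of all residual degrees, and let $S$ be their sum over the candidates. Note that $S\le\tilde M-1$.

**Proposition 5.2.** *For the Blitzstein–Diaconis algorithm,*
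$$\log W=\log\frac1P-T,\qquad\text{where }T=\sum_{\rm steps}\log\frac{\tilde M-1}{S}.$$

*Proof.* A step placing $ij$ contributes $r_i$ to $c(Y)$ and $r_j/S$ to $\sigma(Y)$. Each residual degree passes once through the values $d_v,\dots,1$, so $c(Y)\sigma(Y)=\prod_vd_v!/\prod S$. Counting pairings gives $|\mathcal G|=P\prod(\tilde M-1)/\prod_vd_v!$. □

In particular, $W\le1/P$ for every degree sequence. By [Janson 09], the weights are therefore bounded when $\sum d_v^2=O(M)$, as happens for power laws with $\tau>3$.

**Lemma 5.3.** $\log(1/P)\le(A+o(1))L$.

*Proof.* We forbid loops one vertex at a time, and then multiple edges one pair at a time.

Let $N_k$ count the pairings that obey the earlier restrictions and have $k$ loops at $u$. Replace a loop at $u$ and an edge $xy$ not meeting $u$ by $ux$ and $uy$. There are at least $kM/2$ ways to do this, and the reverse operation is determined by two stubs at $u$. Hence $N_k\le2d_u^2N_{k-1}/(kM)$. The conditional probability of no loop at $u$ is then at least $e^{-2d_u^2/M}$. Note that $\sum_ud_u^2/M=O(Q^\gamma)=o(L)$.

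Next let $N_k$ count the pairings that obey the earlier restrictions and have $k$ edges between $u$ and $v$. Choose one of these edges. Also choose an oriented edge $xy$ with neither end equal or adjacent to $u$ or $v$, which can be done in at least $M-2\mathrm{Vol}(2d_1+2)=(1-o(1))M$ ways. Replacing $uv,xy$ by $ux,vy$ preserves the earlier restrictions. The reverse operation is determined by a stub at $u$ and a stub at $v$.

Thus $N_k\le\lambda N_{k-1}/k$, where $\lambda=(1+o(1))\lambda_{uv}$ uniformly. It follows that
$$\sum_{k\ge2}N_k\le N_1\frac{e^\lambda-1-\lambda}{\lambda}\le(N_0+N_1)\frac{e^\lambda-1-\lambda}{1+\lambda}.$$
So the conditional probability of at most one edge is at least $e^{-F(\lambda)}$. Apply Lemma 2.3(b). □

## 6. Edges of a Uniform Graph

Put $K=\lfloor n/\log n\rfloor$.

**Lemma 6.1.** *There is $\delta=\delta_n\to0$ with the following property. Let $uv$ be a pair in $[K]$. Condition on the presence or absence in $G$ of any set of other pairs in $[K]$. Then $uv$ is present with probability at most $p((1+\delta)\lambda_{uv})$.*

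*If $u,v\le Q$, and the conditioning reveals at most $d_u/\log n$ edges at $u$ and at most $d_v/\log n$ edges at $v$, then the probability is also at least $(1-\delta)p_{uv}$.*

*Proof.* First condition on all other pairs in $[K]$. Suppose this reveals $e_u$ edges at $u$ and $e_v$ edges at $v$. Let $N_1$ and $N_0$ count the consistent graphs with and without $uv$.

In a graph containing $uv$, choose an oriented edge $xy$ with $x,y>K$, such that $x$ is not adjacent to $u$ and $y$ is not adjacent to $v$. Replace $uv,xy$ by $ux,vy$. The number of choices lies between $M-2\mathrm{Vol}(K)-2\mathrm{Vol}(d_1)=(1-o(1))M$ and $M$.

To reverse this, choose distinct nonadjacent $x,y>K$ that are neighbors of $u$ and $v$ respectively. Vertices beyond $K$ have degree $o(\log n)$. The number of choices therefore lies between $(d_u-e_u)(d_v-e_v-\log n)$ and $d_ud_v$. Thus
$$(1-o(1))MN_1\le d_ud_vN_0,\qquad MN_1\ge(d_u-e_u)(d_v-e_v-\log n)N_0 .$$
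The first inequality gives the upper bound, and averaging extends it to any smaller conditioning.

Under the additional hypotheses, the upper bound shows that the conditional mean of $e_u$ is at most $d_u/\log n+2d_u\mathrm{Vol}(K)/M=o(d_u)$. The same holds for $v$. By Markov's inequality, $e_u=o(d_u)$ and $e_v=o(d_v)$ with conditional probability $1-o(1)$, uniformly. Since $d_v$ is at least a positive power of $n$, averaging the second inequality gives the lower bound. □

**Corollary 6.2.** *We can couple $G$ with graphs $G^-$ on $[Q]$ and $G^+$ on $[K]$, whose edge probabilities are $(1-\delta)p_{uv}$ and $p((1+\delta)\lambda_{uv})$, so that distinct pairs behave independently in $(G^-,G^+)$ and whp*
$$G^-\subseteq G[K]\subseteq G^+ .$$
*Moreover, whp each $v\le Q$ has at most $d_v/\log n$ neighbors in $[Q]$.*

*Proof.* Expose the pairs in $[Q]$, and then the other pairs in $[K]$. For each pair use one fresh uniform variable to decide its status in all three graphs. The upper inclusion always holds.

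In $G^+$, a vertex $v\le Q$ has on average at most $2d_v\mathrm{Vol}(Q)/M\le d_vn^{-\Omega(1)}$ neighbors in $[Q]$. Chernoff's inequality gives the last assertion for $G^+$, and hence for $G$. On that event, the lower bound of Lemma 6.1 applies throughout the exposure of $[Q]$. □

Let $X_{ij}$ indicate that $ij\in G$. Whp $G$ and $G^+$ differ on only $o(L)$ core pairs. Chebyshev's inequality and Lemma 2.3(a) therefore give a law of large numbers. For $f$ bounded on the relevant range, whp
$$\sum_{\rm core}f(\lambda_{ij},X_{ij},\xi_{ij})=(m_\varepsilon(\bar f)+o(1))L. \tag{6.1}$$
Here $\bar f(\lambda)$, assumed continuous, is the mean of $f(\lambda,X,\xi)$ for independent $X\sim\mathrm{Bernoulli}(p(\lambda))$ and uniform $\xi$.

An adaptive rule can learn about unseen edges from the residual degrees. The next lemma shows that this information is worth only $o(L)$.

**Lemma 6.3.** *Let $R$ be a set of pairs in $[Q^{1-\beta}]$, with $\beta>0$ fixed and $\sum_R\lambda_{uv}=O(L)$. Form $G'$ from $G$ by redrawing the pairs of $R$ independently, with probabilities $p_{uv}$. If a property of graphs with labels holds for $(G',\xi)$ with probability $e^{-\Omega(L)}$, then it holds for $(G,\xi)$ with probability $o(1)$.*

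*Proof.* Write $x$ and $y$ for compatible values of $G\cap R$ and $G\setminus R$. Given $G\setminus R=y$, the graph $G\cap R$ is uniform among the subsets of $R$ with the required degrees. Hence
$$\Pr(G=x\cup y)=\frac{\Pr(G\setminus R=y)\,\Pr(G\cap R=x)}{\Pr(G\cap R\text{ has the degrees of }x)} .$$
There are at most $n^{Q^{1-\beta}}=e^{o(L)}$ possible degree vectors. So the denominator is at least $e^{-o(L)}$ outside a set of graphs of probability $o(1)$.

By Corollary 6.2, we may also assume that $|x|=O(L)$ and that each $v$ has degree at most $d_v/\log n$ in $x$. Expose $R$ one pair at a time. By Lemma 6.1, each conditional probability exceeds its counterpart for $G'$ by a factor of at most $1+\delta$ for an edge, and at most $1+\delta\lambda_{uv}$ for a nonedge. The product of these factors is $e^{o(L)}$.

Thus $\Pr(G=x\cup y)\le e^{o(L)}\Pr(G'=x\cup y)$ outside a set of probability $o(1)$. The labels are independent of both graphs. □

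## 7. A Typical Run

In this section the pivots have minimum degree and $\varepsilon$ is fixed. Define
$$g(\lambda)=\int_0^1p(\lambda x^{-\gamma})\,dx,\qquad w(\lambda)=(1-\gamma)g(\lambda),\qquad a(k)=\frac{Q^\gamma k^{1-2\gamma}}{1-\gamma}.$$
We have $g(\lambda)\le\lambda/(1-\gamma)$, with asymptotic equality as $\lambda\to0$. Uniformly for $i\in I$,
$$a(i)\ge Q^{1-\gamma},\qquad a(i)=o(i),\qquad |B_i|=o(a(i)).$$

**Lemma 7.1.** *All but a fraction $o(1)$ of the graphs in $\mathcal G$ are* good*, in the following sense. In every run producing a good graph, uniformly for $i\in I$:*

*(a) The vertex $i$ is a pivot. When its stage begins, no vertex of $[i/2]$ has been a pivot, and $a_i\sim a(i)$.*

*(b) Throughout this stage, every other vertex that has positive residual degree and is not yet joined to $i$ is a candidate. This includes all unjoined vertices of $[i/2]$.*

*(c) Throughout this stage, both $r_j/S$ and $r_j/\tilde M$ equal $(1+o(1))w(\lambda_{ij})/a_i$ for $j\in B_i$.*

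*Proof.* Let $D_v(k)$ be the number of neighbors of $v$ in $[k]$, and let $\mathcal U_i$ be the set of vertices in $(i/4,i/2]$. We first show that whp the following hold, uniformly for $Q^{1/2+\varepsilon}/2\le k\le Q$ and $i\in I$.

1. $D_v(k)\sim k\,g((Q/vk)^\gamma)$ for $\log n\le v\le Q$.
2. $\min_{v\le k}D_v(k)\ge(1-o(1))a(k)$, and $\max_{v>k}D_v(v)\le(1+o(1))a(k)$.
3. For $u\le2i$ and $v\in\mathcal U_i\setminus\{u\}$, at least ten vertices of $\mathcal U_i$ are adjacent to $v$ but not to $u$.

Each follows from Corollary 6.2, Chernoff's inequality and a union bound, once we compute the means.

For property 1, comparison with an integral gives
$$\sum_{z\le k}p_{vz}=(1+o(1))k\,g((Q/vk)^\gamma)+O(\log n),$$
and the main term is $\Omega(k^{1-\gamma})$. The first half of property 2 follows from the case $v=k$, since $p_{vz}$ decreases with $v$. For the second half, the mean for $k<v\le K$ is at most $(1+o(1))d_v\mathrm{Vol}(v)/M\sim a(v)\le a(k)$. Vertices beyond $K$ have degree $o(\log n)$.

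For property 3, count the $z\in\mathcal U_i$ with $vz\in G^-$ and $uz\notin G^+$. The mean has order at least $i(Q/i^2)^\gamma/(Q/i)^\gamma=i^{1-\gamma}$.

Call $G$ good if it has these three properties.

*The order of the pivots.* Call a vertex *alive* if its residual degree is positive. Fix a small $\eta>0$, and let $Q^{1/2+\varepsilon}/2\le k\le Q/2$. We claim that no vertex beyond $(1+\eta)k$ is alive when the first pivot from $[k]$ is chosen.

Otherwise, the largest living vertex $v$ has
$$r_v\le D_v(v)\le(1+o(1))(1+\eta)^{1-2\gamma}a(k).$$
No edge inside $[k]$ has been placed, so the pivot has residual degree at least $(1-o(1))a(k)$. This contradicts its minimality.

The claim shows that no vertex of $[(1-\eta)i]$ becomes a pivot while $i$ is alive. Since $i$ has neighbors in this set, it must itself be a pivot. The claim also shows that, at that moment, all living vertices lie in $[(1+\eta)i]$. Every living vertex $v$ therefore satisfies
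$$D_v((1-\eta)i)\le r_v\le D_v((1+\eta)i).$$
Apply properties 1 and 2, and let $\eta\to0$ slowly. We obtain (a), and at the start of the stage
$$r_j\sim i\,g(\lambda_{ij})\quad(j\in B_i),\qquad r_v\le(1+o(1))\,a(i)(i/v)^\gamma\quad(v\ge\log n). \tag{7.1}$$
The second bound is asymptotically an equality when $v/i$ is bounded below and $v\le(1-\eta)i$. The vertices below $\log n$ contribute $O(i\log n)$ in total. Summing gives
$$\tilde M\sim\frac{i\,a(i)}{1-\gamma}. \tag{7.2}$$

*The candidates.* Let $y\ne i$ be alive and not yet joined to $i$. If $iy\in G$, then $y$ is a candidate. Otherwise take unplaced edges $ix$ and $yy'$ of $G$. By property 3, we can successively choose distinct vertices $z_1,z_2,z_1',z_2'\in\mathcal U_i\setminus\{x,y,y'\}$ such that
$$xz_1\notin G,\qquad y'z_2\notin G,\qquad z_1z_1'\in G,\qquad z_2z_2'\in G,\qquad z_1'z_2'\notin G .$$
Delete $ix,\ yy',\ z_1z_1',\ z_2z_2'$, and add $iy,\ xz_1,\ y'z_2,\ z_1'z_2'$. All degrees are preserved. None of the deleted edges had been placed, by (a). Hence $y$ is a candidate, which proves (b).

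*The normalization.* By (7.1), any $a_i+1$ vertices have total residual degree
$$O\big(i\log n+a(i)^{2-\gamma}i^\gamma\big)=o(i\,a(i)).$$
So (b) gives $S\sim\tilde M$ throughout the stage. During the stage $\tilde M$ drops by $2a_i$, and each $r_j$ with $j\neq i$ drops by at most 1. Now (c) follows from (7.1) and (7.2). □

With minimum-degree pivots, the set of edges placed in each stage depends only on $G$. Given $G$, their labels are independent and uniform. Since $a_i\ge n^{\Omega(1)}$, Chernoff's inequality and a union bound show that whp
$$\text{the $(s+1)$st edge of stage $i$ has label } s/a_i+o(1), \tag{7.3}$$
uniformly in $i\in I$ and $s$.

## 8. Computing the Exponents

### 8.1. Three integrals

Write $p=p(\lambda)$, and put
$$h(\lambda,t)=\frac p{1-pt},\qquad y_*(\lambda)=\frac p{1-p/2}.$$
For a positive continuous function $\psi(\lambda,t)$ on $(0,\infty)\times[0,1]$, define
$$\ell_\psi(\lambda)=\int_0^1(1-pt)\Big(h\log\frac h\psi-h+\psi\Big)dt\ \ge0 .$$
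This is the relative entropy cost of proposing an edge at rate $\psi$ when its true rate is $h$. If $\psi=y$ does not depend on $t$, then
$$\ell_y=p\log(p/y)+(1-p)\log(1-p)+y(1-p/2). \tag{8.1}$$
This is minimized uniquely at $y=y_*$. Write $\ell_*$ for the minimum. It is positive because $h$ is not constant in $t$.

**Lemma 8.1.** *We have $m(pw/2)=(1-\rho)A$, $m(\ell_w)=\rho A$, and $m(\ell_*)=\rho_*A$. Consequently $0<\rho_*<\rho<1$.*

*Proof.* Changes of variable give
$$w(\lambda)=(\alpha-1)\int_0^1\frac{\lambda s^{\alpha-1}}{\lambda+s}\,ds=(\alpha-1)\lambda^\alpha\int_\lambda^\infty p(x)x^{-\alpha-1}dx. \tag{8.2}$$
By partial fractions, for $0<s<1$,
$$\int_0^\infty\frac{s^{\alpha-1}\lambda^{1-\alpha}\,d\lambda}{(1+\lambda)(s+\lambda)}=\int_0^\infty\frac{\lambda^{1-\alpha}\,d\lambda}{(1+\lambda)(1+s\lambda)}=A\,\frac{1-s^{\alpha-1}}{1-s}. \tag{8.3}$$
Thus $m(pw)=\alpha(\alpha-1)AH_\tau(1)$, which is the first formula.

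For the second, put $v=w/\lambda$ and $\Phi=v\log v-v+1$. Differentiating (8.2) gives $p=\lambda v-\lambda^2v'/(\alpha-1)$. By (8.1),
$$\ell_w+pw/2-F=-p\log v+\lambda(v-1)=\frac{\lambda^{\alpha+1}}{\alpha-1}\,\frac d{d\lambda}\big(\lambda^{1-\alpha}\Phi\big).$$
The boundary term $\lambda^{1-\alpha}\Phi$ vanishes at infinity, since $0<v<1$. Also
$$1-v=(\alpha-1)\lambda^{\alpha-1}\int_\lambda^\infty p(x)x^{-\alpha}dx=O(\lambda^{\alpha-1}).$$
Hence $\Phi=O(\lambda^{2\alpha-2})$, and the boundary term vanishes at 0 as well. So $m(\ell_w)+m(pw/2)=m(F)=A$.

Finally, $\ell_*=p\log(1+\lambda/2)+F-\lambda p$, and $m(\lambda p)=\alpha A$. Write $\log(1+\lambda/2)=\int_0^{1/2}\lambda(1+s\lambda)^{-1}ds$. Then (8.3) gives $m(\ell_*)=A(\alpha H_\tau(1/2)+1-\alpha)$.

The inequality $\rho_*<\rho$ is strict because $w<1/2$, whereas $y_*\to2$ as $\lambda\to\infty$. □

### 8.2. Modified selection rules

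Let $\sigma$ be the Blitzstein–Diaconis distribution. Given $\psi$ and $\varepsilon$, define a rule $\sigma_\psi$ with the same pivots. When the pivot is $i\in I$ and $s$ edges of its stage have been placed, give a candidate $j\in B_i$ the weight
$$r_j\,\frac{\psi(\lambda_{ij},s/a_i)}{w(\lambda_{ij})}.$$
In all other cases a candidate has weight $r_j$. The rule is frozen when $\psi$ does not depend on $t$.

**Lemma 8.2.** *For fixed $\varepsilon$ and $\psi$, whp*
$$T\ge(m_\varepsilon(pw/2)-o(1))L,\qquad \log\frac{\sigma_\psi}{\sigma}=(m_\varepsilon(\ell_w-\ell_\psi)+o(1))L .$$

*Proof.* For a core pair, put $V_{ij}=\xi_{ij}$ if $ij\in G$, and $V_{ij}=1$ otherwise. By Lemma 7.1 and (7.3), $j$ is a candidate for the first $(V_{ij}+o(1))a_i$ steps of stage $i$. It is already joined to $i$ during the remaining steps.

All terms of $T$ are nonnegative. In stage $i$, joined vertices are not candidates, so
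$$\log\frac{\tilde M-1}S\ge1-\frac S{\tilde M-1}\ge\sum_{j\in B_i\text{ joined to }i}\frac{r_j}{\tilde M}.$$
Lemma 7.1(c) gives $T\ge\sum_{\rm core}w(\lambda_{ij})(1-V_{ij})-o(L)$. The mean of $1-V$ is $p/2$, so (6.1) proves the first assertion.

For the second, the modified weights at a step of stage $i$ sum to $S(1+x)$, where
$$x=\frac1{a_i}\sum_{\text{candidates }j\in B_i}\big(\psi(\lambda_{ij},s/a_i)-w(\lambda_{ij})+o(1)\big).$$
Since $x=O(|B_i|/a_i)=o(1)$, replacing $\log(1+x)$ by $x$ at all steps costs $o(L)$ in total. Thus
$$\log\frac{\sigma_\psi}\sigma=\sum_{\rm core}\Big[X_{ij}\log\frac{\psi(\lambda_{ij},V_{ij})}{w(\lambda_{ij})}-\int_0^{V_{ij}}\big(\psi(\lambda_{ij},t)-w(\lambda_{ij})\big)dt\Big]+o(L).$$
For an independent edge, the bracket has mean
$$\int_0^1\big[p\log(\psi/w)-(1-pt)(\psi-w)\big]dt=\ell_w-\ell_\psi .$$
Apply (6.1) again. □

*Proof of Theorem 4.2.* Take $\psi=h$, for which $\ell_h=0$. Lemmas 5.1(a) and 8.2 give the lower bound below. Proposition 5.2 and Lemmas 5.3 and 8.2 give the upper bound. Whp
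$$m_\varepsilon(\ell_w)-o(1)\le\frac{\log W}L\le A-m_\varepsilon(pw/2)+o(1).$$
By Lemma 8.1, both bounds tend to $\rho A$ as $\varepsilon\to0$. Hence $\log W/L\to\rho A$ in probability.

It follows that $\log(1/P)=\log W+T\ge(A-o(1))L$. Together with Lemma 5.3, this gives $\log(1/P)\sim AL$. Lemma 5.1(b) and (c) finish the proof. □

*Proof of Theorem 4.3(b) and (c).* We now know that
$$\frac1L\log\frac\nu{\sigma_\psi}\to m(\ell_w)-m_\varepsilon(\ell_w-\ell_\psi)$$
in probability. As $\varepsilon\to0$, the limit tends to $\rho_*A$ for $\psi=y_*$, and to 0 for $\psi=h$. Let $\varepsilon=\varepsilon_n$ decrease to 0 sufficiently slowly, and apply Lemma 5.1. □

*Proof of Proposition 4.5.* Take $\varepsilon=1/25$, and let $\mathcal B$ be the set of core pairs with $\lambda_{ij}\ge4$. Then $|\mathcal B|\asymp L$. Let $\mathcal A$ consist of the good graphs that contain at least three quarters of $\mathcal B$. Since $p_{ij}\ge4/5$ on $\mathcal B$, Corollary 6.2 and Lemma 7.1 show that $|\mathcal A|/|\mathcal G|\to1$.

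In a run of the algorithm, let $Z$ count the steps that place an edge of $\mathcal B$. Let $\Sigma$ be the sum over all steps of the conditional probability of doing so. Under $\sigma$, the exponential supermartingale bound gives $E[(3/2)^Ze^{-\Sigma/2}]\le1$.

If the output lies in $\mathcal A$, then $Z\ge3|\mathcal B|/4$. In that case also $\Sigma\le|\mathcal B|/2$, by Lemma 7.1 and the bound $w\le1-\gamma<1/2$. By Markov's inequality, this has probability at most $e^{-|\mathcal B|/20}$. □

## 9. Lower Bounds for Frozen Rules

Now let $\sigma$ be an arbitrary frozen rule. In both proofs we construct a rule $\sigma'$ that redistributes probability within small groups of candidates. We show that $\log(\sigma'/\sigma)$ is large, and then apply Lemma 5.1(a).

To use Lemma 6.3, we need to run the pivot rule on $(G',\xi)$, although $G'$ may have the wrong degrees. Let each pivot take its neighbors that have not been pivots, in order of label. Stop if, at the end of a stage, the list is not a possible history of completed stages of Algorithm 1. For a realization of $d$, this is the procedure that defines $\nu$.

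At the start of a stage, only pairs containing an earlier pivot have been inspected. Consider the pairs of $R$ between the new pivot and vertices that have not been pivots. In $G'$, these pairs and their labels are independent of one another and of the past. In particular, they are independent of the weights $\omega$ for the stage.

### 9.1. Minimum-degree pivots

*Proof of Theorem 4.3(a).* Fix $\varepsilon,\eta>0$. We will choose a large constant $\kappa$, and then a large constant $\Lambda$.

For $i\in I$, choose disjoint blocks $\Gamma_{ij}\subseteq\mathcal U_i$, one for each $j\in B_i$, with
$$\sum_{z\in\Gamma_{ij}}p_{iz}=\kappa+o(1).$$
This is possible because these probabilities are uniformly $o(1)$, and their sum over $\mathcal U_i$ has order $a(i)\gg|B_i|$. Let $R$ consist of the core pairs and the pairs $iz$ with $z\in\Gamma_{ij}$. It satisfies the hypotheses of Lemma 6.3.

*The comparison rule.* Suppose that $s$ edges of stage $i\in I$ have been placed. For each $j\in B_i$ such that $j$ is a candidate and $\Gamma_{ij}$ contains a candidate, $\sigma'$ keeps the total probability of $\{j\}\cup\Gamma_{ij}$. It gives $j$ the share $h/(\kappa+h)$, where $h=h(\lambda_{ij},s/a_i)$. It divides the rest among the candidates in $\Gamma_{ij}$ in their original proportions.

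Fix one such group, and abbreviate $p=p_{ij}$, $X=X_{ij}$, $V=V_{ij}$ and $h(t)=h(\lambda_{ij},t)$. Let $\Omega$ be the total weight of $\Gamma_{ij}$, and put $y=\kappa\omega_j/\Omega$. Let $\zeta\Omega$ be the total weight of the nonneighbors of $i$ in $\Gamma_{ij}$. Write $\log_\Lambda x=\min(\Lambda,\log x)$. Define the score
$$Z_{ij}=\sum_z\Big[\log\frac\kappa{\kappa+h(\xi_{iz})}+\log_\Lambda\Big(1+\frac y\kappa\Big)\Big]+X\Big[\log\frac{h(V)}{\kappa+h(V)}+\log_\Lambda\Big(1+\frac{\zeta\kappa}y\Big)\Big],$$
where the sum is over the neighbors $z\in\Gamma_{ij}$ of $i$ with $\xi_{iz}<V$.

For a good graph, all unjoined members of the group are candidates. Let $\Omega'\in[\zeta\Omega,\Omega]$ be the weight of the unjoined part of the block at some step. Drawing from the block before $j$ multiplies $\sigma'/\sigma$ by
$$\frac\kappa{\kappa+h}\Big(1+\frac{\omega_j}{\Omega'}\Big).$$
Drawing $j$ multiplies it by at least
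$$\frac h{\kappa+h}\Big(1+\frac{\Omega'}{\omega_j}\Big),$$
and this remains true when $\Omega'=0$. Whp $R$ contains $O(L)$ edges, so by (7.3) we may replace $s/a_i$ by the label at a total cost of $o(L)$. Hence whp
$$\log\frac{\sigma'}\sigma\ge\sum_{\rm core}Z_{ij}-o(L). \tag{9.1}$$

*The mean score.* Work with $G'$, and score a group only if stage $i$ is reached before any member of the group has been a pivot. Given the past, the scores in a stage are independent, and $y$ is fixed.

Whatever the weights are, $E(1-\zeta)\le\max_zp_{iz}=o(1)$. Replacing $\zeta$ by 1 changes the score by at most $\min(\Lambda,-\log\zeta)$, which has mean $o(1)$. Since $\Pr(V>t)=1-pt$, uniformly in the weights we have
$$\begin{aligned}EZ_{ij}={}&\int_0^1\Big[\kappa(1-pt)\log\frac\kappa{\kappa+h}+p\log\frac h{\kappa+h}\Big]dt\\&+\kappa\Big(1-\frac p2\Big)\log_\Lambda\Big(1+\frac y\kappa\Big)+p\log_\Lambda\Big(1+\frac\kappa y\Big)+o(1).\end{aligned}$$
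Without truncation, the terms involving $y$ are minimized at $y=y_*$. If either truncation is active, their sum is at least $\Lambda\min(\kappa/2,p)$. This exceeds the minimum once $\Lambda$ is large. Therefore
$$EZ_{ij}\ge\int_0^1\Big[\kappa(1-pt)\log\frac{\kappa+y_*}{\kappa+h}+p\log\frac{h(\kappa+y_*)}{y_*(\kappa+h)}\Big]dt-o(1).$$
As $\kappa\to\infty$, the integral tends to $\ell_*(\lambda_{ij})$, uniformly over the core. Choose $\kappa$ so that $EZ_{ij}\ge\ell_*(\lambda_{ij})-\eta/2$ for large $n$.

*Concentration.* We have $|Z_{ij}|=O(1+N_{ij})$, where $N_{ij}$ is the number of neighbors of $i$ in the block. These counts have uniformly bounded exponential moments. So for some constant $\beta>0$,
$$E\big[\exp\{-\beta(Z_{ij}-\ell_*(\lambda_{ij})+\eta)\}\,\big|\,\text{past}\big]\le1 .$$
The product of these exponentials over successive stages is a supermartingale. Thus, for $G'$, the sum of $Z_{ij}-\ell_*(\lambda_{ij})+\eta$ over the scored groups is below $-\eta L$ with probability at most $e^{-\beta\eta L}$.

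By Lemma 6.3, this event has probability $o(1)$ for $G$. For a good graph every group is scored. Combining (9.1) with Lemmas 2.3(a) and 5.1(a), whp
$$\log W\ge\big(m_\varepsilon(\ell_*)-\eta\,m_\varepsilon(1)-\eta-o(1)\big)L .$$
Let $\eta\to0$ and then $\varepsilon\to0$. The result follows from Lemmas 8.1 and 5.1(b), since $\log(1/P)\sim AL$. □

### 9.2. Arbitrary pivots

For arbitrary pivots, Lemma 7.1 is not available. We use groups of three vertices. Two of them compete to be drawn first, and the third serves as a clock.

*Proof of Theorem 4.4.* For each power $x$ of 16 in $[Q^{0.6},Q^{0.9}]$, form a *scale* with two *sides*. One side has first class $(x,2x]$ and second class $(4x,8x]$. The other is defined in the same way with $Q/x$ in place of $x$. All these classes are disjoint.

Let $R$ consist of the pairs joining opposite sides of a common scale. There are $O(L)$ such pairs, and they satisfy $1/65\le\lambda_{uv}\le1+o(1)$. So Lemma 6.3 applies. If $v$ and $v'$ lie in the first and second classes of a side, and $i$ lies on the opposite side, then
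$$\lambda_{iv}\ge1.4\,\lambda_{iv'} \tag{9.2}$$
for large $n$.

Put $\theta=1/400$. By Corollary 6.2 and Chernoff's inequality, whp $G$ has the following property.

> $(\ast)$ For distinct $v,v'$ on one side of a scale, at least a fraction $2\theta$ of the first class of the opposite side is adjacent to $v'$ but not to $v$.

*The triples.* Call a scale *open* while less than a fraction $\theta$ of each of its four classes has served as pivots. Suppose a stage begins with its pivot $i$ in an open scale. Choose, by a fixed rule, as many disjoint triples $(v,v',z)$ as possible on the side opposite to $i$. Here $v$ and $z$ come from the first class, $v'$ comes from the second class, and none of them has been a pivot. The number of triples is at least a quarter of the size of that first class.

Under $(\ast)$, no scale stays open to the end. Indeed, if it did, some vertex of the scale would never be a pivot, and all its neighbors would have to be pivots. By $(\ast)$ they would close the scale.

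The class that closes a scale supplies at least a fraction $\theta$ of its vertices as pivots while the scale is open. So each scale yields at least $\theta Q/5$ triples. The whole run therefore yields at least $c_1L$ triples, for an absolute constant $c_1>0$.

Under $(\ast)$, both $v$ and $v'$ are candidates at the step when the first of them is drawn. To see this, suppose that $v$ is drawn and $iv'\notin G$. On the pivot's side there is a vertex $u\ne i$ that has not been a pivot, and that is adjacent to $v'$ but not to $v$. Replacing the unplaced edges $iv,uv'$ by $iv',uv$ shows that $v'$ is a candidate. The other case is symmetric.

*One triple in $G'$.* Write $p=p_{iv}$ and $p'=p_{iv'}$. If at least one of $v,v'$ is a neighbor of $i$, call the one listed first the *winner*. Put $e=1$ if $z$ is listed before the winner, and $e=0$ otherwise. Let $\beta_e$ be the probability that there is a winner and the indicator has the value $e$. Let $q_e$ be the conditional probability, given this event, that the winner is $v$.

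The densities for $v$ and $v'$ to win with label $t$ are $p(1-p't)$ and $p'(1-pt)$. Requiring $e=1$ multiplies both by $p_{iz}t$. So the odds on $v$, overall and given $e=1$, are respectively
$$\frac{p(1-p'/2)}{p'(1-p/2)}\qquad\text{and}\qquad\frac{p(1-2p'/3)}{p'(1-2p/3)} .$$
These differ whenever $p\ne p'$, and then $q_0\ne q_1$. By (9.2) and compactness, $|q_0-q_1|$, $\beta_0$ and $\beta_1$ are bounded below by a positive absolute constant.

*The comparison rule.* Whenever both $v$ and $v'$ are candidates, $\sigma'$ divides their combined probability in the ratio $q_e:(1-q_e)$. Here $e$ records whether $z$ has already been joined to $i$. The frozen rule always uses the ratio $q:(1-q)$, where $q=\omega_v/(\omega_v+\omega_{v'})$.

Define $\Theta=q_e/q$ if $v$ wins, $\Theta=(1-q_e)/(1-q)$ if $v'$ wins, and $\Theta=1$ if there is no winner. Under $(\ast)$, the ratio $\sigma'/\sigma$ is the product of $\Theta$ over all triples. For $G'$, given the past,
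$$\begin{aligned}E\,\Theta^{-1/2}&=1-\sum_{e=0}^1\beta_e\Big(1-\sqrt{qq_e}-\sqrt{(1-q)(1-q_e)}\Big)\\&\le1-\frac12\sum_{e=0}^1\beta_e(q-q_e)^2\ \le\ \exp(-c_2),\end{aligned}$$
with $c_2>0$ absolute, whatever the value of $q$.

The triples of a stage are conditionally independent. So the product of $\exp(c_2)\Theta^{-1/2}$ over successive stages is a supermartingale. For $G'$, the probability that there are at least $c_1L$ triples and that $\sum\log\Theta\le c_1c_2L$ is thus at most $\exp(-c_1c_2L/2)$.

By Lemma 6.3 and $(\ast)$, whp $\log(\sigma'/\sigma)\ge c_1c_2L$. Lemma 5.1(a) and (b) now give the theorem with $c=c_1c_2/2$. □

**Remark 9.1.** Two questions remain. We have not found the best constant in Theorem 4.4, where the pivots and the weights may be optimized together. Also, Theorem 4.3(c) gives a sample size of $P^{-o(1)}$, and we do not show that this rule succeeds with polynomially many runs.
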